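# A note on VC dimensions of Boolean combinations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a Boolean function that depends on all of its $m$ variables. We determine, up to absolute constant factors, the largest VC dimension obtainable by applying $f$ to sets from $m$ possibly different classes of VC dimensions at most $V_1,\dots,V_m$, where each $V_j\ge1$. The answer is $(1+H_f)\sum_jV_j$, where $H_f$ is an entropy of the $V_j$ defined through the pivotal variables of $f$. In particular, the factor $\log m$ in the usual upper bound can be replaced, up to constants, by the logarithm of twice the sensitivity of $f$.

*AMS subject classifications:* Primary 68Q32; secondary 05D05, 06E30, 94A17.

*Keywords and phrases:* Vapnik–Chervonenkis class, Boolean function, entropy, sensitivity, decision tree.

## 1. Introduction and main results

Let $\mathcal C$ be a nonempty class of subsets of a set $\mathcal X$. Its *traces* on a finite set $Z\subset\mathcal X$ are the sets $C\cap Z$ with $C\in\mathcal C$, and we denote their number by $\Delta(\mathcal C,Z)$. The set $Z$ is *shattered* if $\Delta(\mathcal C,Z)=2^{|Z|}$, and the *VC dimension* of $\mathcal C$ is

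$$V(\mathcal C)=\sup\{|Z|:\Delta(\mathcal C,Z)=2^{|Z|}\}.$$

Throughout, $\log$ is the logarithm to base 2 and $\ln$ is the natural logarithm.

A function $f:\{0,1\}^m\to\{0,1\}$ combines classes $\mathcal C_1,\dots,\mathcal C_m$ into the class $f(\mathcal C_1,\dots,\mathcal C_m)$ of all sets

$$\{z\in\mathcal X: f(1_{C_1}(z),\dots,1_{C_m}(z))=1\},\qquad C_j\in\mathcal C_j .$$

For a vector $\underline V=(V_1,\dots,V_m)$ of positive integers, put

$$S_f(\underline V)=\max\{V(f(\mathcal C_1,\dots,\mathcal C_m)): V(\mathcal C_j)\le V_j \text{ for all } j\},$$

the maximum being over all $\mathcal X$ and all such classes. It does not change if the classes act on separate coordinates of a product space, as one sees by taking cylinders and by restricting to the diagonal. Thus unions, intersections and Cartesian products are all special cases.

The preservation of the VC property under Boolean operations goes back to [8]. For $m$-fold unions from one class of dimension $d$, the bound $O(dm\log m)$ is in [3]. Matching lower bounds were given in [9], and for half-spaces of dimension at least four in [6]. Products of $m$ circular arcs have VC dimension asymptotic to $m\log m$; see [10], Theorem 1.1. For general combining functions see [1], Section 4.2.1.

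Van der Vaart and Wellner ([17], Theorem 1.1) showed that $\log m$ can be replaced by an entropy. They treat unions, intersections and products, but their argument uses only that the number of traces is at most the product of the numbers for the $\mathcal C_j$. It therefore gives the following.

**Proposition 1.1.** *Let $V=\sum_jV_j$, $p_j=V_j/V$ and $H(p)=\sum_jp_j\log(1/p_j)$. For every $f$,*

$$S_f(\underline V)\le \frac{e}{e-1}\,V\,\bigl(2+H(p)\bigr).\tag{1.1}$$

This bound is the same for every $f$, as are the other general bounds known to us. We ask for which $f$ the entropy in (1.1) is needed, and what takes its place for the others.

For $x\in\{0,1\}^m$ and $B\subset\{1,\dots,m\}$, let $x^B$ be $x$ with the coordinates in $B$ flipped, and write $x^j=x^{\{j\}}$. The variables *pivotal* at $x$, and the *sensitivity* of $f$, are

$$P(x)=\{j:f(x^j)\ne f(x)\},\qquad s(f)=\max_x|P(x)|.$$

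Call positive weights $w_1,\dots,w_m$ *admissible* for $f$ if

$$\sum_{j\in P(x)}w_j\le1\qquad\text{for every }x\in\{0,1\}^m.\tag{1.2}$$

If $f$ depends on all its variables, then admissible weights are at most 1, and we define

$$H_f(p)=\min\Big\{\sum_{j=1}^m p_j\log\frac1{w_j}: w\text{ admissible for }f\Big\}.$$

For a union or an intersection, (1.2) is the single constraint $\sum_jw_j\le1$, so that $H_f(p)=H(p)$. Our main result is that $H_f$ gives the correct order in every case.

**Theorem 1.1.** *Suppose that $f:\{0,1\}^m\to\{0,1\}$ depends on all its variables. For all positive integers $V_1,\dots,V_m$, with $V$ and $p$ as in Proposition 1.1,*

$$\frac1{24}\,V\bigl(1+H_f(p)\bigr)\le S_f(\underline V)\le45\,V\bigl(1+H_f(p)\bigr).\tag{1.3}$$

A *decision tree* for $f$ reads the coordinates of $x$ one at a time, none twice, choosing each in view of the values already read, until $f(x)$ is determined. It must read every pivotal coordinate, so its depth is at least $s(f)$.

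**Corollary 1.1.** *If $f$ is not constant and $V(\mathcal C_j)\le V_j$ for positive integers $V_j$, then*

$$V\bigl(f(\mathcal C_1,\dots,\mathcal C_m)\bigr)\le45\,V\log\bigl(2s(f)\bigr).$$

*In particular, if $f$ has a decision tree of depth $D$, the left side is at most $45V\log(2D)$, whatever the value of $m$.*

The difficulty is present already in the last assertion. The set of points at which a tree consults $\mathcal C_j$ depends on the sets chosen from the other classes, and these dependencies may be circular. Counting traces one level of the tree at a time costs a factor $D$ rather than $\log D$. We shall instead encode the answers to the queries point by point, in random order.

The proof uses five lemmas. The first three turn admissible weights into a decision tree. They are weighted forms of the steps by which Huang's sensitivity theorem [12], combined with [15] and [16], yields a tree of depth $O(s(f)^6)$.

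Every Boolean function $g$ is given by a unique multilinear real polynomial. We call $T$ a *monomial* of $g$ if $\prod_{j\in T}x_j$ has a nonzero coefficient in it. Note that admissibility is preserved by fixing variables, and by negating variables or the function. The first lemma is Huang's argument with weights; see also [14].

**Lemma 1.1.** *If $w$ is admissible for a Boolean function $g$ and $T$ is a monomial of $g$, then $\sum_{j\in T}w_j^2\le1$.*

*Proof.* Assume $T\neq\emptyset$ and set the variables outside $T$ to zero. The coefficient of $T$ is $\pm\sum_{x\in\{0,1\}^T}(-1)^{|x|}g(x)$, where $|x|=\sum_jx_j$. Since it is nonzero, $(-1)^{|x|+g(x)}$ is constant on a set $W$ containing more than half of $\{0,1\}^T$. If $x$ and $x^j$ both lie in $W$, then $j$ is pivotal at $x$.

For $j\in T$ define an operator on real functions on $\{0,1\}^T$ by

$$(M_j\psi)(x)=(-1)^{\sum_{i<j}x_i}\,\psi(x^j).$$

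These operators anticommute, have trace zero, and satisfy $M_j^2=I$. Hence $M=\sum_{j\in T}w_jM_j$ has trace zero and $M^2=\theta^2I$, where $\theta=(\sum_{j\in T}w_j^2)^{1/2}$. Its eigenspace for $\theta$ has dimension $2^{|T|-1}$, so it contains some $\psi\ne0$ that vanishes off $W$. At a point $x$ where $|\psi|$ is largest,

$$\theta|\psi(x)|\le\sum_{j:\,x^j\in W}w_j|\psi(x^j)|\le|\psi(x)|.\qquad\square$$

Without weights, the next lemma is the bound on fractional block sensitivity by the square of the degree; see [13] and [2]. Like those results and their predecessor in [16], it rests on an inequality of Markov–Bernstein type. We use Bernstein's inequality ([4], Chapter 11): if $h$ is entire, $|h(\zeta)|\le Ke^{\tau|\zeta|}$ for some $K$, and $|h|\le1$ on $\mathbb R$, then $|h''|\le\tau^2$ on $\mathbb R$.

**Lemma 1.2.** *Let $w$ be admissible for $f$. For every $x$ there are numbers $v_j(x)\ge0$ such that*

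$$\sum_{j\in B}v_j(x)\ge1\ \text{ whenever }f(x^B)\ne f(x),\qquad\sum_{j=1}^mw_j^4v_j(x)\le\frac{\pi^2}4 .$$

*Proof.* Fix $x$, and let $B$ range over the sets with $f(x^B)\ne f(x)$. By linear programming duality it suffices to show that $\sum_B\rho_B\le\pi^2/4$ whenever

$$\rho_B\ge0,\qquad\sum_{B\ni j}\rho_B\le w_j^4\quad\text{for all }j.\tag{1.4}$$

Let $g$ be the multilinear polynomial of $y\mapsto f(x\oplus y)\oplus f(x)$, where $\oplus$ is addition modulo 2. It maps $[0,1]^m$ into $[0,1]$, with $g(0)=0$ and $g(1_B)=1$. The function $\phi(u)=(1-\cos\pi\sqrt u)/2$ is entire and maps $[0,\infty)$ into $[0,1]$, with $\phi(0)=0$ and $\phi(1)=1$.

For $\lambda\ge0$ let the $N_B$ be independent Poisson variables with means $\lambda\rho_B$. Put $Y_j=\sum_{B\ni j}N_B$ and

$$G(\lambda)=E_\lambda\, g\bigl(\phi(Y_1),\dots,\phi(Y_m)\bigr).$$

Then $0\le G\le1$, and $G(\lambda)=\lambda\sum_B\rho_B+O(\lambda^2)$ as $\lambda\downarrow0$.

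We next extend $G$ to complex $\lambda$. Let $T$ be a monomial of $g$. As a power series in the $N_B$, the product $\prod_{j\in T}\phi(Y_j)$ is dominated coefficientwise by $\prod_{j\in T}\cosh(\pi\sqrt{Y_j})$, which has finite expectation for every $\lambda\ge0$. Every mixed moment of the $N_B$ is a polynomial in $\lambda$ with nonnegative coefficients. Therefore $E_\lambda\prod_{j\in T}\phi(Y_j)$ is an everywhere convergent power series in $\lambda$, and its modulus on the circle $|\lambda|=r^2$ is at most

$$E_{r^2}\exp\Big(\pi\sum_{j\in T}\sqrt{Y_j}\Big).$$

Use $2\sqrt{Y_j}\le rw_j^2+Y_j/(rw_j^2)$, and put $t_B=(\pi/2)\sum_{j\in B\cap T}w_j^{-2}$. The last display is then at most

$$\exp\Big(\frac{\pi r}2\sum_{j\in T}w_j^2+r^2\sum_B\rho_B\bigl(e^{t_B/r}-1\bigr)\Big).$$

For $r\ge1$ we have $r^2(e^{t_B/r}-1)\le rt_B+e^{t_B}$. By (1.4) and Lemma 1.1,

$$\sum_B\rho_Bt_B\le\frac\pi2\sum_{j\in T}w_j^2\le\frac\pi2 .$$

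So the modulus is at most $e^{\pi r}$ times a constant that does not depend on $r$.

Summing over the monomials of $g$, we find that $h(\zeta)=2G(\zeta^2)-1$ satisfies the hypotheses of Bernstein's inequality with $\tau=\pi$. Thus $4\sum_B\rho_B=h''(0)\le\pi^2$. $\square$

**Lemma 1.3.** *Let $w$ be admissible for $f$, and let $\mu$ be any probability measure on $\{0,1\}^m$. There is a decision tree for $f$ such that the probabilities $\delta_j=\mu\{x:\text{the tree reads }x_j\}$ satisfy*

$$\sum_{j=1}^mw_j^6\delta_j\le\frac{\pi^2}4 .$$

*Proof.* We build the tree from the root. The inputs reaching a node form a subcube $R$. If $f$ is constant on $R$, the node is a leaf.

Otherwise let $T$ be a monomial of $f|_R$ that is maximal under inclusion; it is nonempty. For any $x\in R$, fixing the variables outside $T$ as in $x$ leaves the coefficient of $T$ unchanged. Hence $f(x^B)\ne f(x)$ for some $B\subset T$. Lemma 1.2 for $f$ and Lemma 1.1 for $f|_R$ give

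$$\sum_{j\in T}v_j(x)\ge1\ge\sum_{j\in T}w_j^2,\qquad x\in R.$$

Consequently some $j\in T$ satisfies $\int_Rv_j\,d\mu\ge w_j^2\mu(R)$. Let the node read this coordinate.

The nodes that read a given coordinate $j$ have disjoint subcubes, so $w_j^2\delta_j\le\int v_j\,d\mu$. Multiply by $w_j^4$, sum over $j$, and apply Lemma 1.2. $\square$

The fourth lemma takes the place of Sauer's lemma when the set of points is not known in advance. A *prediction rule* assigns a probability distribution $\kappa_t$ on $\{0,1\}$ to each sequence of distinct points $z_1,\dots,z_t$ with labels $y_1,\dots,y_{t-1}$. Related bounds with a squared logarithm were obtained in [18] from the one-inclusion algorithm of [11]; here a single logarithm is essential. We use the edge bound of [11]: among $N$ subsets of a finite set that form a class of VC dimension at most $d$, at most $dN$ unordered pairs differ in exactly one point.

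**Lemma 1.4.** *Let $V(\mathcal C)\le d$, where $d\ge1$. There is a prediction rule, depending only on $\mathcal C$, with the following property. If $C\in\mathcal C$, if $z_1,\dots,z_q$ is a uniformly random ordering of a finite set $Q$, and if $y_t=1_C(z_t)$, then*

$$E\sum_{t=1}^q\log\frac1{\kappa_t(y_t)}\le6d\log\Big(1+\frac qd\Big).$$

*Proof.* At time $t$ put $k=\lfloor(t-1)/2\rfloor$. Take the members of $\mathcal C$ that agree with the labels of $z_1,\dots,z_k$, and form their distinct traces on $\{z_{k+1},\dots,z_{2k},z_t\}$. Let $\kappa_t(1)$ be the fraction of these traces that contain $z_t$, or $1/2$ if there are no traces. The labels of $z_{k+1},\dots,z_{2k}$ are not used.

Fix $C$ and $Q$, with $q\ge1$. Let $\mathcal C^{(a)}$ consist of the members of $\mathcal C$ that agree with $C$ on $z_1,\dots,z_a$. For $a+u\le q$ put

$$F(a,u)=E\log\Delta\bigl(\mathcal C^{(a)},\{z_{a+1},\dots,z_{a+u}\}\bigr)\ge0 .$$

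We claim that

$$F(a,u)-F(a,u-1)\le\min(1,2d/u),\qquad u\ge1.\tag{1.5}$$

Condition on $z_1,\dots,z_a$ and on the set $U=\{z_{a+1},\dots,z_{a+u}\}$. Let $N=\Delta(\mathcal C^{(a)},U)$, and let $e_z$ be the number of pairs of these traces that differ only at $z$. Deleting $z$ leaves $N-e_z$ traces. Since $e_z\le N/2$,

$$\log\frac N{N-e_z}\le\frac{2e_z}N\le1 .$$

Now $z_{a+u}$ is uniform on $U$ and $\sum_ze_z\le dN$, which proves (1.5).

By exchangeability, the expected loss at time $t$ is

$$E\log\frac1{\kappa_t(y_t)}=F(k,k+1)-F(k+1,k)\ge0.$$

Each $k$ from $0$ to $K=\lfloor(q-1)/2\rfloor$ occurs for at most two values of $t$. Regrouping the terms and dropping $-F(K+1,K)$, we obtain from (1.5)

$$\begin{aligned}
\sum_{k=0}^K\bigl[F(k,k+1)-F(k+1,k)\bigr]&\le F(0,1)+\sum_{k=1}^K\bigl[F(k,k+1)-F(k,k-1)\bigr]\\
&\le\sum_{t=1}^{2K+1}\min(1,4d/t)\le\int_0^q\min(1,4d/t)\,dt .
\end{aligned}$$

The integral equals $q$ if $q\le4d$, and $4d\ln(eq/(4d))$ otherwise. In both cases it is at most $4d\ln(1+q/d)$. The lemma follows because $8\ln2<6$. $\square$

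The last lemma serves for the lower bound. It is a version of the construction in [10], Section 4, which also combines random patterns with Hall's theorem.

**Lemma 1.5.** *For every $k\ge1$ there are a finite set $Z$ with $|Z|\ge k\log(2k)/12$ and families $\mathcal E_1,\dots,\mathcal E_k$, each consisting of $\emptyset$ and pairwise disjoint subsets of $Z$, such that every subset of $Z$ is a disjoint union $E_1\cup\dots\cup E_k$ with $E_j\in\mathcal E_j$.*

*Proof.* For $k\le2^{11}$ take $Z=\{1,\dots,k\}$ and $\mathcal E_j=\{\emptyset,\{j\}\}$.

For larger $k$, let $Z$ consist of $b=\lceil k/2\rceil$ disjoint blocks $B_i$, each of size $\ell=\lfloor\frac12\log k\rfloor$. Then $|Z|\ge k(\log k-2)/4\ge k\log(2k)/12$. Choose independent uniformly random subsets $E_{ij}\subset B_i$, and put $\mathcal E_j=\{\emptyset,E_{1j},\dots,E_{bj}\}$.

Given $A\subset Z$, join $i$ to $j$ if $E_{ij}=A\cap B_i$. A matching that covers all the blocks gives the required representation of $A$. Suppose that some $A$ has no such matching. By Hall's theorem there are, for some $t\le b$, a collection of $t$ blocks, a subset of each, and $k-t+1$ indices $j$ for which none of these subsets equals the corresponding $E_{ij}$. Since $k-t+1\ge k/2$, the probability of this is at most

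$$\sum_{t=1}^b b^t2^{\ell t}k^{t-1}(1-2^{-\ell})^{tk/2}\le\sum_{t\ge1}\bigl(k^{5/2}e^{-\sqrt k/2}\bigr)^t<1,$$

because $k^{5/2}e^{-\sqrt k/2}<e^{-3}$ for $k\ge2^{11}$. $\square$

*Proof of Theorem 1.1.* We begin with the upper bound. Suppose that $f(\mathcal C_1,\dots,\mathcal C_m)$ shatters a set $Z$ of $n\ge1$ points, and let $w$ attain the minimum defining $H_f(p)$. For each $A\subset Z$ fix sets $C_j^A\in\mathcal C_j$ such that the vectors $\xi^A(z)=(1_{C_j^A}(z))_{j\le m}$ satisfy $f(\xi^A(z))=1_A(z)$ on $Z$.

Let $\mu$ be the law of $\xi^A(z)$ for independent uniform $A$ and $z$, and take the tree given by Lemma 1.3. Let $Q_j^A$ be the set of $z\in Z$ for which the tree reads coordinate $j$ of $\xi^A(z)$. The average of $|Q_j^A|$ over $A$ is $n\delta_j$.

Given an ordering $\sigma$ of $Z$, generate a random subset of $Z$ as follows. Visit the points in order and run the tree at each. When the tree asks for coordinate $j$, draw the answer from the prediction rule for $\mathcal C_j$. The rule is applied to the earlier points at which $j$ was read, the answers drawn for $j$ there, and the current point. Include the point in the subset if the tree outputs 1.

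Write $2^{-L(A,\sigma)}$ for the probability that all answers agree with the vectors $\xi^A(z)$. On this event the subset generated is $A$. Hence $\sum_A2^{-L(A,\sigma)}\le1$, and Jensen's inequality gives

$$n\le2^{-n}\sum_AL(A,\sigma).$$

The number $L(A,\sigma)$ is the sum over $j$ of the losses of the $j$th rule on $Q_j^A$, labelled by $C_j^A$ and ordered by $\sigma$. The set $Q_j^A$ does not depend on $\sigma$, so a uniformly random $\sigma$ orders it uniformly. Averaging over $\sigma$, and using Lemma 1.4 and the concavity of the logarithm, we get

$$n\le6\sum_{j=1}^mV_j\log\Big(1+\frac{n\delta_j}{V_j}\Big).\tag{1.6}$$

Put $r=n/V$. Since $w_j\le1$, we have $1+n\delta_j/V_j\le w_j^{-6}(1+rw_j^6\delta_j/p_j)$. By (1.6), concavity and Lemma 1.3,

$$r\le36H_f(p)+6\log\Big(1+r\sum_jw_j^6\delta_j\Big)\le36H_f(p)+6\log(1+5r/2).$$

Bounding the logarithm by its tangent at 128 gives $6\log(1+5r/2)\le34+r/5$. Thus $r\le45(1+H_f(p))$.

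For the lower bound we use a greedy covering, as in the minimum entropy set cover problem [5]. Give each index $j$ a budget $V_j$, and call $j$ *active* while its budget is positive. At step $c=1,2,\dots$, choose an input $x^{(c)}$ with the largest number of active pivotal indices. Let $J_c$ be the set of these indices, and reduce each of their budgets by one. Stop when no index is active.

Every variable is pivotal somewhere, so the procedure ends, and each $j$ lies in exactly $V_j$ of the sets $J_c$. The sizes $k_c=|J_c|$ are nonincreasing. Let $r_j$ be the size of the last $J_c$ containing $j$.

The weights $w_j=1/(r_j(r_j+1))$ are admissible. Indeed, list the elements $j_1,j_2,\dots$ of any $P(x)$ in reverse order of the steps at which their budgets run out, breaking ties arbitrarily. At the start of the last step involving $j_i$, all of $j_1,\dots,j_i$ are active. The greedy choice therefore gives $r_{j_i}\ge i$, and $\sum_{i\ge1}1/(i(i+1))=1$. It follows that

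$$V\bigl(1+H_f(p)\bigr)\le\sum_jV_j\log\bigl(2r_j(r_j+1)\bigr)\le2\sum_jV_j\log(2r_j)\le2\sum_ck_c\log(2k_c).\tag{1.7}$$

For each $c$, Lemma 1.5 with $k=k_c$ provides a set $Z_c$ and families $\mathcal E_{c,j}$, which we index by $j\in J_c$. Put $\mathcal E_{c,j}=\{\emptyset\}$ for $j\notin J_c$. Let $\mathcal X$ be the disjoint union of the $Z_c$. Let $\mathcal C_j$ consist of all sets whose indicator on each $Z_c$ has the form

$$x_j^{(c)}\oplus1_E,\qquad E\in\mathcal E_{c,j}.$$

A family of pairwise disjoint sets cannot shatter two points. So a set shattered by $\mathcal C_j$ has at most one point in $Z_c$ if $j\in J_c$, and none otherwise. Hence $V(\mathcal C_j)\le V_j$.

Given $A\subset\mathcal X$, write each $A\cap Z_c$ as a disjoint union of sets $E_{c,j}\in\mathcal E_{c,j}$, and take the corresponding members of the $\mathcal C_j$. At a point of $Z_c\setminus A$ the input to $f$ is $x^{(c)}$. At a point of $Z_c\cap A$ it is $x^{(c)}$ with exactly one coordinate flipped, and that coordinate is pivotal. The combined set thus has indicator $f(x^{(c)})\oplus1_A$ on $Z_c$. As $A$ is arbitrary, $\mathcal X$ is shattered. By Lemma 1.5 and (1.7), $|\mathcal X|\ge V(1+H_f(p))/24$. $\square$

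Corollary 1.1 follows by discarding the variables on which $f$ does not depend and taking $w_j=1/s(f)$.

The weights $w_j=p_j$ are also admissible, so

$$0\le H_f(p)\le\min\{H(p),\log s(f)\}.$$

In the language of [7], $H_f$ is the entropy of a convex corner, the notion that generalizes Körner's graph entropy. The duality studied there takes the form

$$H_f(p)=\max H(J\mid X),\tag{1.8}$$

where the maximum is over random pairs $(X,J)$ such that $J$ has law $p$ and $J\in P(X)$.

To check (1.8), note that Gibbs' inequality gives $H(J\mid X)\le E\log(1/w_J)$ for admissible $w$. At the minimizing $w$ there are Lagrange multipliers $\nu(x)\ge0$, vanishing unless (1.2) is an equality at $x$, such that $p_j=w_j\sum_{x:\,j\in P(x)}\nu(x)$. The joint law $\nu(x)w_j1\{j\in P(x)\}$ then gives equality. Thus the part of the entropy in (1.1) that matters is the uncertainty about a pivotal variable that remains once the input is known.

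We give three examples. In the first, the whole entropy is needed, up to constant factors.

**Example 1.1.** Let $f$ be symmetric and not constant, for instance majority or parity. For some $t$, its values on inputs with $t$ and with $t+1$ ones differ. Each of $\{1,\dots,t+1\}$ and $\{t+1,\dots,m\}$ then lies in a pivotal set. So admissible weights satisfy $\sum_jw_j\le2$, and $H_f(p)\ge H(p)-1$.

Next let $f$ be a formula of unions and intersections, of any depth, in which each variable occurs once. Descend from the root, keeping all children of an intersection and one child of a union, chosen with probability proportional to the $p$-mass of its leaves. The leaves reached form a minimal set of ones forcing $f=1$, so they lie in a pivotal set. Let $a_j$ be the probability of reaching leaf $j$, and define $b_j$ in the same way with the two operations exchanged.

Then $a_jb_j=p_j$, while $\sum_ja_jw_j\le1$ and $\sum_jb_jw_j\le1$ for admissible $w$. Hence $\sum_j\sqrt{p_j}\,w_j\le1$, and Gibbs' inequality gives $H_f(p)\ge H(p)/2$.

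In both cases, (1.1) has the correct order for every $\underline V$.

**Example 1.2.** Let $m=a+k2^a$, with $a,k\ge1$. The first $a$ variables select one of $2^a$ groups of $k$ further variables, and $f$ is the disjunction of the selected group. Take every $V_j=d$.

The weights $1/(2a)$ on the selecting variables and $1/(2k)$ on the others are admissible. On the other hand, each group lies in a pivotal set. These two facts give $H_f(p)=\log k+O(1)$, so $S_f(\underline V)$ is of order $dm\log(2k)$.

For $a\le k$ we have $k\le s(f)\le2k$. Corollary 1.1 is therefore sharp up to a constant factor, even when $m$ is exponential in $s(f)$. For $a=k$ the true order is $dm\log\log m$, while (1.1) gives $dm\log m$.

The final example shows that the sensitivity and $H(p)$ can both overstate the answer.

**Example 1.3.** For $x,y\in\{0,1\}^k$, let $f(x,y)=x_i$ if $y$ is the $i$th unit vector, and let $f(x,y)=0$ if $y$ is not a unit vector. Assign dimension $d$ to each $x_i$ and dimension 1 to each $y_i$. Proposition 1.1 and Corollary 1.1 both give bounds of order $kd\log(2k)$.

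At most one $x_i$ is pivotal at any input, so the weights $1/2$ on the $x_i$ and $1/(2k)$ on the $y_i$ are admissible. All the $y_i$ are pivotal at $x=(1,\dots,1)$, $y=0$. Hence

$$k\log k\le VH_f(p)\le kd+k\log(2k),$$

and $S_f(\underline V)$ is of order $k(d+\log k)$.

We have not optimized the constants in (1.3), and we do not know whether $S_f(\underline V)/(VH_f(p))$ tends to 1 as $H_f(p)\to\infty$. The lower bound also uses classes built for the given $f$. When the classes are prescribed, or required to coincide, only the upper bound is asserted.

## References

[1] ALON, N., GONEN, A., HAZAN, E. and MORAN, S. (2021). Boosting simple learners. In *Proc. 53rd ACM Symposium on Theory of Computing*. Full version, arXiv:2001.11704.

[2] ANSHU, A., BEN-DAVID, S. and KUNDU, S. (2021). On query-to-communication lifting for adversary bounds. In *Proc. 36th Computational Complexity Conference*.

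[3] BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36** 929–965.

[4] BOAS, R. P. (1954). *Entire Functions*. Academic Press, New York.

[5] CARDINAL, J., FIORINI, S. and JORET, G. (2008). Tight results on minimum entropy set cover. *Algorithmica* **51** 49–60.

[6] CSIKÓS, M., KUPAVSKII, A. and MUSTAFA, N. H. (2018). Optimal bounds on the VC-dimension. arXiv:1807.07924.

[7] CSISZÁR, I., KÖRNER, J., LOVÁSZ, L., MARTON, K. and SIMONYI, G. (1990). Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* **10** 27–40.

[8] DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

[9] EISENSTAT, D. and ANGLUIN, D. (2007). The VC dimension of $k$-fold union. *Inform. Process. Lett.* **101** 181–184.

[10] GILLIBERT, P., LACHMANN, T. and MÜLLNER, C. (2022). The VC-dimension of axis-parallel boxes on the torus. *J. Complexity* **68**. arXiv:2004.13861.

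[11] HAUSSLER, D., LITTLESTONE, N. and WARMUTH, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* **115** 248–292.

[12] HUANG, H. (2019). Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Ann. of Math. (2)* **190** 949–955.

[13] KULKARNI, R. and TAL, A. (2016). On fractional block sensitivity. *Chicago J. Theoret. Comput. Sci.*

[14] MATHEWS, D. V. (2019). The sensitivity conjecture, induced subgraphs of cubes, and Clifford algebras. arXiv:1907.12357.

[15] MIDRIJĀNIS, G. (2004). Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168.

[16] NISAN, N. and SZEGEDY, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

[17] VAN DER VAART, A. and WELLNER, J. A. (2009). A note on bounds for VC dimensions. In *High Dimensional Probability V: The Luminy Volume. IMS Collections* **5** 103–107.

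[18] WU, C., HEIDARI, M., GRAMA, A. and SZPANKOWSKI, W. (2023). Expected worst case regret via stochastic sequential covering. *Trans. Mach. Learn. Res.*
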